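\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\hxyt}{\mathrm{H}(X|Y^t)}
\newcommand{\mf}{\mathrm{maxflow}}

\begin{document}
\title{Sparse Joint Network-Source Codes for Terminals with Side
Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a binary memoryless source which is multicast over a fixed acyclic
network to terminals holding different side information. Suppose that the
max-flow to each terminal exceeds its conditional entropy by at least a fixed
$\epsilon>0$. A theorem of Avin, Borokhovich, Cohen and Lotker states that, for
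a uniform source and large block length $n$, every terminal can decode from the
syndrome of a parity-check matrix whose density is at most a distortion-rate
term plus $O(\frac{\log n}{n})$. We give a short, self-contained proof, which
also removes the distortion-rate term. The source is cut into segments of
logarithmic length, and each segment crosses the network under a random linear
code. All the parity-check matrices are then block diagonal, and the block error
probability is at most $1/n$. The proof needs no matrix sparsification,
rate-distortion theory or network coding theorem.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
This note concerns lossless multicast with side information. A node $s$ in a
network of noiseless links observes a source $X$. Each terminal $t$ in a set $T$
observes a correlated source $Y^t$, and has to reconstruct $X$. If all coding
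operations are linear, the bits reaching $t$ form a syndrome of the source block.
The corresponding parity-check matrix depends on the operations of the
intermediate nodes, and differs from one terminal to another. The question is
whether all these matrices can be sparse at once, at rates close to the cut-set
bounds.

Without the sparsity requirement, the problem is well understood. For a single
link, the optimal rate is the conditional entropy, by the theorem of Slepian and
Wolf \cite{SW}, and the use of syndromes goes back to Wyner \cite{Wyner}.
Ahlswede et al.\ \cite{ACLY} showed that coding at intermediate nodes attains the
min-cut bound for multicast. In \cite{Ho}, Ho et al.\ derived error exponents for
random linear network coding of correlated sources. Bakshi and Effros \cite{BE}
showed that, with side information at the terminals, the cut-set bounds are tight
and random linear coding attains them.

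Sparsity at all terminals was studied by Avin, Borokhovich, Cohen and Lotker
\cite{ABCL}. For a uniform binary source and
$\mf(s,t)\ge R_t=\hxyt+\epsilon$, their main result \cite[Theorem 1]{ABCL} gives
terminal $t$ a parity-check matrix of normalized density at most
\begin{equation}\label{eq:abcl}
D\Big(\max_{t'}R_{t'}-R_t\Big)+O\Big(\frac{\log n}{n}\Big),
\end{equation}
where $n$ is the block length and $D(\cdot)$ is the distortion-rate function of a
uniform bit under Hamming distortion. Their argument starts from the existence of
a linear broadcast code over a large field, converts it to binary, and determines
the distribution of the matrix seen at each terminal. That matrix is then
sparsified column by column, using Cohen's result on linear covering codes
\cite{Cohen}. We are not aware of another proof.

A different way to obtain sparse matrices is known in channel coding: place codes
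of logarithmic length side by side, as in the inner layer of Forney's
concatenated codes \cite{Forney}. Mazumdar, Chandar and Wornell
\cite[Section IV]{MCW} use this to get block-diagonal generator and parity-check
matrices near capacity, and Pang, Mahdavifar and Pradhan \cite{PMP} use it to get
sparse generator matrices. In network coding, the practice of mixing only data
from the same ``generation'' appears in Chou, Wu and Jain \cite{CWJ}.

\paragraph{Main Contribution:}
We prove the theorem of \cite{ABCL}, under its own hypotheses and with the first
term of \eqref{eq:abcl} deleted. The observation behind the proof is that if no
node ever mixes two segments of the source, then every terminal sees a
block-diagonal matrix, whatever the topology. It therefore suffices to have short
codes with exponentially small error probability, and these may be dense.

The ingredients are known. The block-diagonal construction and the choice of
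segment length are those of \cite{MCW}. The analysis of the short codes combines
the cut argument of \cite{ACLY}, in the random linear setting of \cite{Ho,BE},
with Gallager's bounding method \cite{Gallager}. Our contribution is to see that
together they replace the whole sparsification argument and give a stronger
bound. Every step is proved below.

Section \ref{prelim} fixes the model. Section \ref{main} states and proves the
theorem, and Section \ref{conc} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{prelim}
\paragraph{Network and Source Model:}
A network $(\cV,\cE,s,T)$ consists of a finite directed acyclic graph, a source
node $s$ without incoming edges, and a set $T\subseteq\cV\setminus\{s\}$ of $K$
terminals. Edge $e$ has capacity $c(e)\ge0$, in bits per source symbol. For a set
$S$ of nodes, $\partial S$ denotes the set of edges from $S$ to its complement.
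We use only the easy half of the max-flow min-cut theorem: if $s\in S$ and
$t\notin S$, then $\sum_{e\in\partial S}c(e)\ge\mf(s,t)$.

Node $s$ observes bits $X^n=(X_1,\ldots,X_n)$, and terminal $t$ observes
$Y^t_1,\ldots,Y^t_n$. For each $t$, the pairs $(X_i,Y^t_i)$ are independent
copies of a pair $(X,Y^t)$ with a known distribution. Write
$p_t(x|y)=\Pr(X=x\mid Y^t=y)$ and, for vectors,
$p_t(\bx|\by)=\prod_i p_t(x_i|y_i)$. Logarithms are to base $2$.

\paragraph{Linear Codes and Syndromes:}
In a \emph{linear joint network-source code} of length $n$, each edge $e$ carries
at most $nc(e)$ bits. These are $\mathrm{GF}(2)$-linear functions of the bits
entering its tail, or of $X^n$ if the tail is $s$. Terminal $t$ applies a linear
map to the bits it receives, and so obtains a \emph{syndrome} $X^n\bar H_t$. It
then estimates $X^n$ from the syndrome and its side information, and is in error
if any bit of the estimate is wrong. As in \cite{ABCL}, vectors are rows, so the
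\emph{parity-check matrix} $\bar H_t$ has $n$ rows and one column per check. Its
\emph{normalized density} is the fraction of its entries which equal $1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sparse Parity Checks Using Short Codes}\label{main}
Throughout, the network, the distributions and $\epsilon$ are fixed. Constants
may depend on them, but not on the block length.

\begin{theorem}\label{thm}
Fix a network $(\cV,\cE,s,T)$, a binary memoryless source $X$ with side
information $Y^t$, $t\in T$, and $\epsilon>0$. Suppose that
$\mf(s,t)\ge R_t=\hxyt+\epsilon$ for all $t\in T$. For every sufficiently large
$n$ there is a linear joint network-source code of length $n$ such that:
\begin{enumerate}
\item Each terminal $t$ decodes $X^n$ from its side information and a syndrome
$X^n\bar H_t$ of at most $nR_t$ bits. The error probabilities of the terminals
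sum to at most $1/n$.
\item Every row and every column of each $\bar H_t$ contains $O(\log n)$ ones.
\end{enumerate}
In particular, each $\bar H_t$ has normalized density $O(\frac{\log n}{n})$.
\end{theorem}

Since $D(\cdot)\ge0$, this implies the bound \eqref{eq:abcl}, and hence
\cite[Theorem 1]{ABCL}. It also gives the vanishing density which \cite{ABCL}
announces for terminals with nearly equal rates. That conclusion does not follow
from \eqref{eq:abcl} as printed, because $D(0)=1/2$. There is no conflict with
the lower bound on sparsification in \cite[Lemma 1]{ABCL}, which concerns
matrices with i.i.d.\ entries.

We first construct codes of any length $\ell$ with error probability
exponentially small in $\ell$, paying no attention to density. The theorem will
follow by taking $\ell$ of order $\log n$.

\subsection{Analyzing Short Codes Via Cuts}
For each terminal $t$, add a node $t^*$ and an edge $(t,t^*)$ of capacity $R_t$.
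This edge stands for the linear map applied inside $t$. In the enlarged graph
$(\cV^*,\cE^*)$,
\begin{equation}\label{eq:cut}
\sum_{e\in\partial S}c(e)\ge R_t
\qquad\text{whenever } s\in S \text{ and } t^*\notin S.
\end{equation}
Indeed, either $t\in S$ and $(t,t^*)\in\partial S$, or $t\notin S$ and the sum is
at least $\mf(s,t)$.

Define a random code of length $\ell$ as follows. For a source vector
$\bx\in\{0,1\}^\ell$, let $\bu_s(\bx)=\bx$. For $v\ne s$, let $\bu_v(\bx)$ be the
concatenation of the messages entering $v$; an empty vector counts as zero. An
edge $e$ leaving $v$ carries $\bu_v(\bx)A_e$, where $A_e$ is a binary matrix with
$\lfloor\ell c(e)\rfloor$ columns. All entries of all these matrices are uniform
bits, independent of each other, of the source and of the side information. By
linearity, $\bu_{t^*}(\bx)=\bx G_t$ for a random
$\ell\times\lfloor\ell R_t\rfloor$ matrix $G_t$. Put $C=2^{|\cV^*|+|\cE^*|}$.

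\begin{lemma}\label{lem:cut}
For every $t\in T$ and every non-zero $\bz\in\{0,1\}^\ell$,
\[
\Pr(\bz G_t=0)\le C\,2^{-\ell R_t}.
\]
\end{lemma}
\begin{proof}
Let $N=\{v\in\cV^*:\bu_v(\bz)\ne0\}$. If $\bz G_t=0$, then $N$ contains $s$ but
not $t^*$. Fix a set $S$ which contains $s$ but not $t^*$. For $N=S$ to hold,
every edge of $\partial S$ must carry the zero vector while its tail has a
non-zero input.

Reveal the matrices $A_e$ one at a time, following a topological order of the
tails. When an edge $e$ with tail $v$ is reached, $\bu_v(\bz)$ is already
determined. If it is non-zero, then $\bu_v(\bz)A_e$ is uniform. Thus, given
everything revealed earlier, an edge $e\in\partial S$ meets the above requirement
with probability at most $2^{-\lfloor\ell c(e)\rfloor}$. By \eqref{eq:cut},
\[
\Pr(N=S)\le\prod_{e\in\partial S}2^{-\lfloor\ell c(e)\rfloor}
\le 2^{|\cE^*|-\ell R_t}.
\]
Summing over the at most $2^{|\cV^*|}$ choices of $S$ gives the claim.
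\end{proof}

\begin{lemma}\label{lem:short}
There is a constant $\gamma>0$ such that, for every $\ell\ge1$, some choice of
the matrices $A_e$ gives a code of length $\ell$ whose error probabilities sum to
at most $KC\,2^{-\gamma\ell}$.
\end{lemma}
\begin{proof}
Given side information $\by$, terminal $t$ outputs a vector which maximizes
$p_t(\cdot|\by)$ among those with the received syndrome. Condition on $\by$ and
on the source vector $\bx$. An error requires some $\bx'\ne\bx$ with
$p_t(\bx'|\by)\ge p_t(\bx|\by)$ and $(\bx\oplus\bx')G_t=0$. Since
$p_t(\cdot|\by)$ sums to $1$, at most $1/p_t(\bx|\by)$ vectors satisfy the
inequality. By Lemma \ref{lem:cut}, the probability of error over the random code
is at most
\[
\min\left\{1,\frac{C\,2^{-\ell R_t}}{p_t(\bx|\by)}\right\}
\le C\left(\frac{2^{-\ell R_t}}{p_t(\bx|\by)}\right)^{\rho}
\qquad\text{for all } 0\le\rho\le1,
\]
where we used $\min\{1,a\}\le a^\rho$ and $C\ge1$. As the pairs $(X_i,Y^t_i)$ are
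i.i.d., the average of the right-hand side over $(\bx,\by)$ is
$C\phi_t(\rho)^\ell$, where
\[
\phi_t(\rho)=2^{-\rho R_t}\,\E\left\{p_t(X|Y^t)^{-\rho}\right\}.
\]
Now $\phi_t(0)=1$ and
\[
\phi_t'(0)=\big(\hxyt-R_t\big)\ln2=-\epsilon\ln2<0.
\]
(Differentiation under the expectation is valid even if $Y^t$ has an infinite
alphabet, since $\E\{1/p_t(X|Y^t)\}\le2$.) Hence there are $\rho\in(0,1]$ and
$\gamma>0$, independent of $\ell$, such that $\phi_t(\rho)\le2^{-\gamma}$ for all
$K$ terminals. The sum of the error probabilities, averaged over the random code,
is then at most $KC\,2^{-\gamma\ell}$. Some realization of the code does at least
as well as the average.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}
\begin{proof}
Let $b=\lceil\gamma^{-1}\log(KCn^2)\rceil=O(\log n)$, and let $n$ be large enough
that $b\le n$. Cut $X^n$ into $q=\lfloor n/b\rfloor$ segments of length $b$, and
attach the remaining bits to the last one. The lengths $\ell_1,\ldots,\ell_q$
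satisfy $b\le\ell_j<2b$. Encode, transmit and decode each segment separately,
using the code of length $\ell_j$ from Lemma \ref{lem:short}, whose parity-check
matrix at $t$ we denote by $G_t^{(j)}$.

Edge $e$ carries $\sum_j\lfloor\ell_jc(e)\rfloor\le nc(e)$ bits, so the
capacities are respected. Terminal $t$ obtains the
$\sum_j\lfloor\ell_jR_t\rfloor\le nR_t$ bits $X^n\bar H_t$, where
\[
\bar H_t=\begin{pmatrix}G_t^{(1)}&&0\\&\ddots&\\0&&G_t^{(q)}\end{pmatrix}.
\]
By the union bound over the segments, the error probabilities sum to at most
$nKC\,2^{-\gamma b}\le1/n$. Each column of $\bar H_t$ has fewer than $2b$ ones,
and each row has at most $2bR_t$. Since a column has $n$ entries, the normalized
density is less than $2b/n=O(\frac{\log n}{n})$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}[Decoding]
Exhaustive search in a segment examines fewer than $2^{2b}=O(n^{4/\gamma})$
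vectors. Thus every terminal decodes with polynomially many operations and
likelihood evaluations. The degree of the polynomial can be large when $\epsilon$
is small. No claim is made about iterative decoding.
\end{remark}

\begin{remark}[Density and error probability]
For any integer $1\le b\le n$, the same construction has density below $2b/n$ and
total error probability at most $nKC\,2^{-\gamma b}$. Taking
$b=\lfloor\delta n/2\rfloor$ gives density below any fixed $\delta\in(0,1]$, with
error probability exponentially small in $n$. In particular, if the first term of
\eqref{eq:abcl} is positive for all $t$, that bound can be met with exponentially
small error probability.
\end{remark}

\begin{remark}[A prescribed network code]
In \cite{ABCL}, the parity-check matrix is a product $HB_tP_t$ of a source code,
a network transfer matrix and a post-processing matrix. The proof also works in
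this form, over a network code fixed in advance. Suppose that a fixed binary
linear network code takes $w$ bits at $s$, sends at most $mc(e)$ bits on each
edge $e$, and has a transfer matrix of rank at least $mR_t$ to each $t$. For a
segment of length $\ell$, use it $k=\lfloor\ell/m\rfloor$ times, and let $B_t$ be
the resulting transfer matrix. Let $P_t$ select
$r_t=\lfloor kmR_t\rfloor$ linearly independent columns of $B_t$, and let $H$ be
a uniformly random $\ell\times kw$ matrix. For $\bz\ne0$, the vector
$\bz HB_tP_t$ is uniform on $\{0,1\}^{r_t}$, and
$\ell R_t-mR_t-1\le r_t\le\ell R_t$. Thus Lemma \ref{lem:cut} holds for
$G_t=HB_tP_t$ with $C=2^{1+m\max_tR_t}$. The rest of the proof is the same, with
$H$ as the random choice.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{conc}
For a binary memoryless source on a fixed acyclic network, at any fixed positive
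gap from the cut-set bounds, all terminals can decode from parity-check matrices
of density $O(\frac{\log n}{n})$ with vanishing block error probability. This
contains the main theorem of \cite{ABCL}, and holds however much the quality of
the side information varies among the terminals. Reliability comes from a union
bound over cuts, and sparsity from keeping short segments of the source apart.

\begin{thebibliography}{99}

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information
sources,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{Wyner}
A.~D. Wyner, ``Recent results in the Shannon theory,'' \emph{IEEE Trans. Inform.
Theory}, vol.~20, no.~1, pp.~2--10, 1974.

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,''
\emph{IEEE Trans. Inform. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

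\bibitem{Ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong,
``A random linear network coding approach to multicast,'' \emph{IEEE Trans.
Inform. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.

\bibitem{BE}
M.~Bakshi and M.~Effros, ``On achievable rates for multicast in the presence of
side information,'' in \emph{Proc. IEEE Int. Symp. Inform. Theory}, 2008.

\bibitem{ABCL}
C.~Avin, M.~Borokhovich, A.~Cohen, and Z.~Lotker, ``Efficient joint
network-source coding for multiple terminals with side information,''
arXiv:1111.5735, 2011.

\bibitem{Cohen}
G.~Cohen, ``A nonconstructive upper bound on covering radius,'' \emph{IEEE Trans.
Inform. Theory}, vol.~29, no.~3, pp.~352--353, 1983.

\bibitem{Forney}
G.~D. Forney, Jr., \emph{Concatenated Codes}, MIT Press, 1966.

\bibitem{MCW}
A.~Mazumdar, V.~Chandar, and G.~W. Wornell, ``Update-efficiency and local
repairability limits for capacity approaching codes,'' arXiv:1305.3224, 2013.

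\bibitem{PMP}
J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan, ``Capacity-achieving polar-based
LDGM codes,'' arXiv:2012.13977, 2020.

\bibitem{CWJ}
P.~A. Chou, Y.~Wu, and K.~Jain, ``Practical network coding,'' in \emph{Proc. 41st
Allerton Conf. on Communication, Control, and Computing}, 2003.

\bibitem{Gallager}
R.~G. Gallager, ``Source coding with side information and universal coding,''
MIT technical report LIDS-P-937, 1976.

\end{thebibliography}
\end{document}
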